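\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}
\newcommand{\St}{\mathrm{St}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\gb}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\bp}{\boldsymbol{\varphi}}
\newcommand{\oX}{\mathsf{X}}
\newcommand{\oY}{\mathsf{Y}}

\title{The Harmonic MacWilliams Identity for the Skew Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

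\begin{document}
\maketitle

\begin{abstract}
The skew rank weight enumerator of a code of alternating matrices records only the part of the code that is invariant under congruence. Friedlander, Bouganis and Gadouleau showed that it satisfies a MacWilliams Identity in the form of a functional transformation. In this paper we attach a harmonic weight enumerator, in several pairs of variables, to each irreducible representation of $GL_t(\mathbb{F}_q)$ that occurs in the functions on $t\times t$ alternating matrices. Together these enumerators determine the code. For every prime power $q$, every $t$ and every additive code, we prove that each of them satisfies a functional MacWilliams Identity. The trivial representation gives the known identity. The general transformation uses a multivariate skew-$q$-product, its matrix entries are products of generalised Krawtchouk polynomials, and its action on the vector-valued coefficients is evaluated in terms of Gauss sums. We then derive the corresponding binomial moment identities.
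\end{abstract}

\section{Introduction}

The MacWilliams Identity \cite{MS} computes the weight distribution of the dual of a code from that of the code. For the Hamming metric it can be written either as a linear relation with Krawtchouk coefficients or as a substitution in the weight enumerator.

For codes of matrices the linear relation came first. It is due to Delsarte \cite{Del} for the rank metric and to Delsarte and Goethals \cite{DG} for alternating matrices. Gadouleau and Yan \cite{GY} found a functional form for the rank metric by means of a $q$-product of polynomials. Friedlander, Bouganis and Gadouleau \cite{FBG} then introduced the skew-$q$-product and proved that a linear code of $t\times t$ alternating matrices satisfies
\begin{equation}\label{eq:FBG}
W^{SR}_{\C^\perp}(X,Y)=\frac1{|\C|}\overline{W}^{SR}_{\C}\big(X+(q^m-1)Y,\,X-Y\big),
\end{equation}
where $m$ is the odd one of $t-1$ and $t$. Friedlander carried this over to Hermitian matrices \cite{FH} and to Krawtchouk association schemes \cite{FK}.

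These identities describe the Fourier transform on functions that depend only on the weight. The computations of Kawamura \cite{Kaw} over finite fields and of Watanabe \cite{Wat} over Galois rings likewise concern functions that are constant on orbits. For alternating matrices such functions form a space of dimension $\lfloor t/2\rfloor+1$, inside a space of dimension $q^{t(t-1)/2}$. For binary codes in the Hamming metric, Bachoc \cite{Bac} reached the remaining functions through harmonic weight enumerators, each of which has its own MacWilliams Identity.

In this paper we do the same for the skew rank metric. Let $\pi$ be any irreducible representation of $GL_t(\mathbb{F}_q)$ that occurs in the functions on alternating matrices. We define an enumerator $W_{\C,\pi}$, which is homogeneous of degree $n_h$ in a pair of variables $X_h,Y_h$ for $h=1,\dots,r$ and has coefficients in a copy of $\pi$. Our main result, Theorem \ref{thm:main}, is that every additive code satisfies
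\[
W_{\C^\perp,\pi^\vee}=\frac1{|\C|}\,\overline{W}^{\,\sharp}_{\C,\pi}\big(X_h+(q^{m_h}-1)Y_h,\;X_h-Y_h\big)_{1\le h\le r}.
\]
Here $n_h$ and $m_h$ are read off from a partition attached to $\pi$, the bar is a multivariate skew-$q$-transform, and $\sharp$ is a linear map on the coefficients, which we evaluate. For trivial $\pi$ this is \eqref{eq:FBG}. The enumerators $W_{\C,\pi}$ together determine $\C$, and the proof puts the whole Fourier transform on alternating matrices into functional form. To our knowledge such a form was previously available only for the trivial representation, apart from Gauss sums for one-dimensional characters (see for example \cite{EL}).

Several ingredients come from elsewhere. The bordering operation in Section \ref{sec:enum} is an instance of the action of a Hall algebra on a Hall module \cite{You}, and the compatibility of such products with the Fourier transform is familiar from the work of Lusztig \cite{Lus}. The Gauss sums are those of Kondo \cite{Kon}. Products of one-variable orthogonal polynomials with shifted parameters occur in the work of Tratnik \cite{Tra}, and a different bivariate product of affine $q$-Krawtchouk polynomials occurs in \cite{Wat}. The quantum affine $\mathfrak{sl}_2$ action of Ito and Terwilliger \cite{IT} suggested looking for a product structure, although we do not use it. The main new step is the construction of commuting operators that play the roles of $X_h$ and $Y_h$ and produce functions supported on a single skew rank.

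The paper is organised as follows. Section \ref{sec:prelim} fixes notation and recalls the representation theory that we need. Section \ref{sec:prod} defines the multivariate skew-$q$-product and transform. Section \ref{sec:enum} constructs the harmonic weight enumerators, and Section \ref{sec:main} proves their MacWilliams Identity. Section \ref{sec:mom} derives the moments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Alternating Matrices and Codes}

Let $q$ be a prime power, let $G_t=GL_t(\mathbb{F}_q)$, and let $\mathscr{A}_{q,t}$ be the space of $t\times t$ matrices over $\mathbb{F}_q$ with $A^T=-A$ and zero diagonal. We regard $A$ as the form $A(v,v')=vAv'^T$ on row vectors. Its \textbf{\textit{skew rank}} is $SR(A)=\frac12\rk A$. We fix a nontrivial additive character $\psi$ of $\mathbb{F}_q$ and put $\langle A,B\rangle=\sum_{i<j}a_{ij}b_{ij}$.

\begin{defn}
An \textbf{\textit{additive code}} is a subgroup $\C\subseteq\mathscr{A}_{q,t}$. Its \textbf{\textit{dual}} is
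\[
\C^\perp=\{B:\psi(\langle A,B\rangle)=1\text{ for all }A\in\C\}.
\]
\end{defn}

\begin{note}
For linear codes and odd $q$ this is the dual used in \cite{FBG}, since $Tr(A^TB)=2\langle A,B\rangle$. The form $\langle A,B\rangle$ remains nondegenerate when $q$ is even.
\end{note}

Let $F_t$ be the space of complex functions on $\mathscr{A}_{q,t}$, with the action $(gf)(A)=f(g^{-1}Ag^{-T})$ of $G_t$. For an irreducible representation $\pi$, let $F_\pi$ be its isotypic component and $p_\pi\in\mathbb{C}[G_t]$ the projection onto it. The elements of an isotypic component are said to have \textbf{\textit{type}} $\pi$. The operator
\[
(Kf)(A)=q^{t-2SR(A)}f(A)
\]
multiplies by the size of the radical of $A$ and commutes with $G_t$.

The \textbf{\textit{Fourier transform}} is $(\mathcal{F}f)(B)=\sum_Af(A)\psi(-\langle A,B\rangle)$. It satisfies
\begin{equation}\label{eq:poisson}
\mathcal{F}1_{\C}=|\C|\,1_{\C^\perp},\qquad \mathcal{F}(gf)=g^{-T}\mathcal{F}f.
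\end{equation}
Since $g^T$ is conjugate to $g$, it maps $F_\pi$ onto $F_{\pi^\vee}$, where $\pi^\vee$ is the dual representation.

We also need a normalised version, and one for rectangular matrices. Let $J$ denote the matrix, of any order, with ones on the antidiagonal and zeros elsewhere. For $f\in F_t$ and for a function $\phi$ on $a\times b$ matrices put
\[
\widehat f=q^{-t(t-1)/4}J\mathcal{F}f,\qquad
\widehat\phi(N)=q^{-ab/2}\sum_M\phi(M)\psi\big(Tr(MJNJ)\big),
\]
where $N$ has size $b\times a$. In both cases the argument is reflected in the antidiagonal before it is paired with the summation variable.

\subsection{Representations of the General Linear Group}

We write $\circ$ for parabolic induction, which is associative and commutative up to isomorphism. We use the following known results.

\begin{enumerate}
\item[(R1)] \cite{Gre,Zel} Each irreducible representation of $G_t$ occurs in a product of a unique multiset of cuspidal representations, its \emph{support}. Call it \emph{reduced} if the support does not contain the trivial representation of $G_1$. The irreducible representations are exactly the products $\sigma\circ\chi_\alpha$, with a unique reduced irreducible $\sigma$ and a unique partition $\alpha$. The unipotent representations $\chi_\alpha$ are self-dual and multiply as Schur functions. Here $\chi_{(k)}=1_k$ is trivial and $\chi_{(1^k)}=\St_k$ is the Steinberg representation.

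\item[(R2)] \cite{Cur} The vectors of $\St_k$ fixed by the lower triangular subgroup form a line. Under a block diagonal subgroup this line generates the tensor product of the Steinberg representations of the blocks. It affords the sign character of the Hecke algebra.

\item[(R3)] \cite{BKS} The permutation representation of $G_{2s}$ on the cosets of $Sp_{2s}(\mathbb{F}_q)$ is multiplicity free. In Green's classification, which attaches a partition to each cuspidal representation and is normalised as in (R1), its constituents are those for which all these partitions have only even parts. We call them \emph{even}. In particular, for $k\geq1$ no cuspidal or Steinberg representation of $G_k$ is even.
\end{enumerate}

The group $G_a\times G_b$ acts on $a\times b$ matrices by $M\mapsto gMg'^T$. Inducing from a stabiliser shows that the functions on matrices of rank $k$ form the representation
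\begin{equation}\label{eq:rect}
\bigoplus_{\rho\in\operatorname{Irr}G_k}(\rho\circ1_{a-k})\otimes(\rho\circ1_{b-k}).
\end{equation}

For $\pi=\sigma\circ\chi_\alpha$, let $\pi^-$ be obtained by deleting the first two columns of $\alpha$.

\begin{lem}\label{lem:pieri}
Let $\pi=\sigma\circ\chi_\alpha$, where the first two columns of $\alpha$ have heights $a\ge b\ge0$, and let $\rho$ be irreducible.
\begin{enumerate}
\item If $\pi$ occurs in $\chi_\beta\circ\rho$, then $\beta$ has at most $a$ rows.
\item If $\pi$ occurs in $\St_a\circ\St_a\circ\rho$, then $b=a$.
\item If $\pi$ occurs in $\St_a\circ\St_b\circ\rho$, then $\rho=\pi^-$.
\end{enumerate}
\end{lem}

\begin{proof}
In (1) the Littlewood--Richardson rule gives $\beta\subseteq\alpha$. Parts (2) and (3) follow from Pieri's rule, because the only vertical strip of size $a$ that can be removed from $\alpha$ has one box in each row.
\end{proof}

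\subsection{The Parameters of a Representation}

For a vector $\bi=(i_1,\dots,i_r)$ write $i_{<h}=i_1+\dots+i_{h-1}$ and $|\bi|=i_1+\dots+i_r$. Inequalities between vectors are taken entrywise.

\begin{defn}\label{def:par}
An irreducible representation $\pi=\sigma\circ\chi_\alpha$ of $G_t$ is \textbf{\textit{admissible}} if $\sigma$ is even and no odd part of $\alpha=(\alpha_1,\dots,\alpha_r)$ is repeated. In this case let $t_0=t-|\alpha|$ and $\alpha_{r+1}=0$, let $o_h$ be the number of odd parts among $\alpha_1,\dots,\alpha_h$, and put
\[
n_h=\Big\lfloor\frac{\alpha_h}2\Big\rfloor-\Big\lceil\frac{\alpha_{h+1}}2\Big\rceil,\qquad
k_h=o_h+2n_{<h},\qquad m_h=h+2k_h+2n_h-2,\qquad e=\frac{t-o_r}2-|\bn|.
\]
\end{defn}

We allow $t_0=0$ and $r=0$. The representations $\pi$ and $\pi^\vee$ have the same parameters.

\begin{lem}\label{lem:mult}
An irreducible $\pi$ occurs in $F_t$ if and only if it is admissible, and then its multiplicity is $\prod_h(n_h+1)$. Functions of reduced type are supported on invertible matrices.
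\end{lem}

\begin{proof}
The matrices of skew rank $s$ form one orbit, whose permutation representation is $(\operatorname{Ind}_{Sp_{2s}}^{G_{2s}}1)\circ1_{t-2s}$. This gives the last claim. By (R3) and Pieri's rule, $\sigma$ must be even, and the multiplicity is then the number of partitions $\beta$ with even parts and $\alpha_{h+1}\le\beta_h\le\alpha_h$ for all $h$. There are $n_h+1$ choices for $\beta_h$, and none exactly when $\alpha_h=\alpha_{h+1}$ is odd.
\end{proof}

\begin{exmp}\label{ex:par}
The trivial representation has $\alpha=(t)$, $n_1=\lfloor t/2\rfloor$, $e=0$ and $m_1=m$ as in \eqref{eq:FBG}. For $t=6$ and $\alpha=(4,2)$ we have $\bn=(1,1)$, $(m_1,m_2)=(1,6)$ and $e=1$.
\end{exmp}

\section{The Multivariate Skew-$q$-Product and Skew-$q$-Transform}\label{sec:prod}

\subsection{The Product and the Transform}

Consider homogeneous polynomials in $X_1,Y_1,\dots,X_r,Y_r$ whose coefficients are functions of a real variable $\lambda$. Let $a_{(j)}$ denote the part of $a$ of total degree $j$ in $Y_1,\dots,Y_r$.

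\begin{defn}
The \textbf{\textit{skew-$q$-product}} of $a$ and $b$ is
\[
(a\ast b)(\lambda)=\sum_jq^{2j\deg b}\,a_{(j)}(\lambda)\,b(\lambda-2j).
\]
\end{defn}

For $r=1$ this is the product of \cite{FBG}. It is associative, and we write $a^{[k]}$ for its powers. The two key polynomials are
\[
\mu_h(m)=X_h+(q^{m+\lambda}-1)Y_h,\qquad \nu_h=X_h-Y_h.
\]
We abbreviate $\prod_hY_h^{i_h}X_h^{n_h-i_h}$ to $Y^{\bi}X^{\bn-\bi}$.

\begin{defn}\label{def:tr}
Let $W=\sum_{\bz\le\bi\le\bn}c_{\bi}Y^{\bi}X^{\bn-\bi}$ have coefficients in a complex vector space. Its \textbf{\textit{skew-$q$-transform}} is
\[
\overline W\big(X_h+(q^{m_h}-1)Y_h,\,X_h-Y_h\big)_{1\le h\le r}=\sum_{\bi}c_{\bi}R_{\bi},
\]
where $R_{\bi}$ is the value at $\lambda=0$ of
\[
\nu_1^{[i_1]}\ast\mu_1(m_1)^{[n_1-i_1]}\ast\nu_2^{[i_2]}\ast\mu_2(m_2-2i_{<2})^{[n_2-i_2]}\ast\dots\ast\nu_r^{[i_r]}\ast\mu_r(m_r-2i_{<r})^{[n_r-i_r]}.
\]
\end{defn}

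\begin{lem}\label{lem:string}
For $k\ge1$ we have $\mu_h(a)\ast\mu_h(a+4)\ast\dots\ast\mu_h(a+4k-4)=\mu_h(a+2k-2)^{[k]}$.
\end{lem}

\begin{proof}
We drop $h$ and absorb $\lambda$ into the parameters. Then
\[
\mu(a)\ast\mu(b)=X^2+(q^{a+2}+q^b-q^2-1)XY+q^{-2}(q^{a+2}-q^2)(q^b-q^2)Y^2
\]
is symmetric in $a+2$ and $b$. Hence $\mu(a_1)\ast\dots\ast\mu(a_k)$ is symmetric in the numbers $a_s-2s$. On both sides of the lemma these numbers are $a-2,a,\dots,a+2k-4$.
\end{proof}

\subsection{Multivariate Krawtchouk Polynomials}

Let $\gb nk$ be the Gaussian coefficient in base $q^2$ and let $\gamma(m,k)=\prod_{s=0}^{k-1}(q^m-q^{2s})$. By \cite[Section 3.2]{FBG}, for $r=1$ the coefficients of $Y^lX^{k-l}$ in $\mu(m)^{[k]}$ and $\nu^{[k]}$ are $\gb kl\gamma(m+\lambda,l)$ and $(-1)^lq^{l(l-1)}\gb kl$. So the coefficient of $Y^jX^{n-j}$ in $\nu^{[i]}\ast\mu(m)^{[n-i]}$ is $C_j(i;n,m+\lambda)$, where
\[
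C_j(i;n,m)=\sum_{l=0}^j(-1)^lq^{2l(n-i)+l(l-1)}\gb il\gb{n-i}{j-l}\gamma(m-2l,j-l)
\]
is the generalised Krawtchouk polynomial in the form given in \cite{FBG}. The definition of the product now gives
\begin{equation}\label{eq:P}
R_{\bi}=\sum_{\bj}P_{\bi\bj}Y^{\bj}X^{\bn-\bj},\qquad
P_{\bi\bj}=\prod_{h=1}^rq^{2n_hj_{<h}}\,C_{j_h}\big(i_h;\,n_h,\,m_h-2i_{<h}-2j_{<h}\big).
\end{equation}
In particular $P_{\bi\bz}=1$ for all $\bi$.

\section{Harmonic Weight Enumerators}\label{sec:enum}

We build functions of type $\pi$ from functions of type $\pi^-$ by adding a border to the matrix. We begin with the functions that are placed on the border.

\subsection{Steinberg Functions}

A function on $a\times b$ matrices is a \textbf{\textit{Steinberg function}} if it has type $\St_a\otimes\St_b$ and is fixed by all pairs of invertible lower triangular matrices. The \emph{corner ranks} of a matrix are the ranks of its upper left submatrices.

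For $g\in G_k$ let $w$ be the permutation matrix with the same corner ranks, let $\ell(w)$ be its number of inversions, and put $s(g)=(-q)^{\ell(w)-\binom k2}$. Up to a scalar and translation by $J$, this is the sign idempotent of the Hecke algebra. So $s$, extended by zero, is a Steinberg function.

The corner ranks of $g\in G_{h+1}$ are determined by its upper left $h\times h$ block $M$, which can be any matrix of rank $h$ or $h-1$. We may therefore write $S(M)=s(g)$.

\begin{defn}
For $h\ge1$, an $h\times h$ matrix $M$ and a row vector $v$, put
\begin{align*}
x_h(M)&=S(M)&&\text{if }\rk M=h-1,\\
y_h(M)&=-\tfrac q{q-1}S(M)&&\text{if }\rk M=h,\\
z_{h+1}\tbinom Mv&=S(M)&&\text{if }\rk\tbinom Mv=h,
\end{align*}
and let these functions vanish otherwise. Let $z_1=1$ on the empty $1\times0$ matrix. Finally put $u_h=x_h-y_h$ and $z'_h(N)=z_h(N^T)$.
\end{defn}

Directly from the definition,
\begin{equation}\label{eq:z}
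z_{h+1}\tbinom Mv=x_h(M)\,1[v\notin\operatorname{rowspace}M]-(1-q^{-1})\,y_h(M).
\end{equation}

\begin{lem}\label{lem:st}
The Steinberg functions of size $h\times h$ have the basis $x_h,y_h$, and those of size $h\times(h-1)$ have the basis $z_h$. With $\varepsilon_h=(-1)^{h-1}$,
\[
\widehat{y_h}=\varepsilon_hq^{-h/2}u_h,\qquad\widehat{u_h}=\varepsilon_hq^{h/2}y_h,\qquad\widehat{z_h}=z'_h,\qquad\widehat{z'_h}=z_h.
\]
\end{lem}

\begin{proof}
Up to nonzero factors, $z_{h+1}$ is obtained by summing $s$ over the last column, and $x_h,y_h$ by summing further over the last row and restricting to one rank. By (R2) they are Steinberg functions. Now $\St_a$ occurs in $\rho\circ1_{a-k}$ only if $\rho=\St_k$ and $a-k\le1$, and then once. So by \eqref{eq:rect} the two spaces have dimensions $2$ and $1$.

The transform $\phi\mapsto\widehat\phi$ sends Steinberg functions to Steinberg functions. Let $\mathfrak b$ and $\mathfrak n$ be the spaces of $h\times h$ matrices whose $(i,j)$ entries vanish for $i+j\le h$ and for $i+j\le h+1$ respectively. They annihilate each other, so
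\begin{equation}\label{eq:bn}
\sum_{\mathfrak n}\widehat\phi=q^{-h/2}\sum_{\mathfrak b}\phi,\qquad\sum_{\mathfrak b}\widehat\phi=q^{h/2}\sum_{\mathfrak n}\phi.
\end{equation}
There are $N_0=(q-1)^{h-1}q^{\binom{h-1}2}$ matrices of rank $h-1$ in $\mathfrak n$, and $S=1$ on them. There are $(q-1)^hq^{\binom h2}$ invertible matrices in $\mathfrak b$, and $S=(-q)^{-h}$ on them. Hence $\sum_{\mathfrak n}y_h=0$, $\sum_{\mathfrak n}u_h=N_0$ and $\sum_{\mathfrak b}y_h=\varepsilon_hN_0$.

The set of all $\binom Mv$ with $M\in\mathfrak b$ is stable under $G_2$ acting on the last two rows. Under this group $z_{h+1}$ generates $\St_2$, so its sum over the set is zero. By \eqref{eq:z} this says that $\sum_{\mathfrak b}u_h=0$. Thus the two sums determine a Steinberg function, and \eqref{eq:bn} gives $\widehat{y_h}$ and $\widehat{u_h}$.

For $z_h$ use the space of $h\times(h-1)$ matrices vanishing for $i+j\le h$. It has half the total dimension, its annihilator is its transpose, and the sum of $z_h$ over it is positive. This gives the last two formulae.
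\end{proof}

\subsection{Bordering}

\begin{defn}
Let $\phi$ be a function on $a\times b$ matrices and let $f\in F_{t'}$. A matrix in $\mathscr{A}_{q,a+t'+b}$ is \textbf{\textit{bordered}} if it has the form below, where the stars are arbitrary. We put
\[
(\phi\odot f)\begin{pmatrix}0&0&M\\0&A_0&*\\-M^T&*&*\end{pmatrix}=\phi(M)f(A_0),
\]
and let $\phi\odot f$ vanish on all other matrices.
\end{defn}

We have $\phi_1\odot(\phi_2\odot f)=(\phi_1\diamond\phi_2)\odot f$, where $\phi_1\diamond\phi_2$ takes the value $\phi_1(M_1)\phi_2(M_2)$ at $\left(\begin{smallmatrix}0&M_1\\M_2&*\end{smallmatrix}\right)$ and vanishes elsewhere.

\begin{lem}\label{lem:border}~
\begin{enumerate}
\item If $\phi$ has type $\rho_1\otimes\rho_2$ and $f$ has type $\rho$, then $p_\pi(\phi\odot f)=0$ unless $\pi$ occurs in $\rho_1\circ\rho\circ\rho_2$.
\item $\widehat{\phi\odot f}=q^{(b-a)(2t'+a+b-1)/4}\;\widehat\phi\odot\widehat f$.
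\item If $\phi_1,\phi_2$ both have size $h\times h$, then $\widehat{\phi_1\diamond\phi_2}=\widehat{\phi_1}\diamond\widehat{\phi_2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Bordering is equivariant for $G_a\times G_{t'}\times G_b$, and $\phi\odot f$ is fixed by the block lower unitriangular matrices. So (1) is Frobenius reciprocity. In (2), summation over the $bt'+\binom b2$ free entries forces the argument to be bordered with a $b\times a$ corner. There are $at'+\binom a2$ prescribed zeros, and the normalisations leave $q$ raised to half the difference of these two numbers. Part (3) is the same calculation with $h^2$ free entries and $h^2$ zeros.
\end{proof}

\begin{lem}\label{lem:iso}
Let $L$ be the span of the first $d\ge1$ coordinates, and let $U\subseteq G_t$ be the group acting trivially on $L$ and on $\mathbb{F}_q^t/L$. Let $F\in F_t$ be fixed by $U$ and have type $\rho$ under $G_d$, where $\rho$ is cuspidal or Steinberg.
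\begin{enumerate}
\item If $F(A)\ne0$ then $A(L,L)=0$.
\item The restriction of $F$ to the matrices whose first $d$ rows are independent is a sum of $G_t$-translates of functions $\phi\odot f$, where $\phi$ is supported on $G_d$ and has type $\rho\otimes\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $R$ be the radical of $A|_L$. For $l\in L$ and $c\in\mathbb{F}_q$, the transvection $v\mapsto v+cA(v,l)l$ fixes $A$ and lies in $G_dU$. The restrictions of these transvections to $L$ generate $Sp(L/R)\ltimes\operatorname{Hom}(L/R,R)$. If $F(A)\ne0$ then $\rho$ has a nonzero vector fixed by this group. So $\rho$ occurs in some $\rho_1\circ\rho_2$, with $\rho_2$ an even representation of $GL(L/R)$. If $R\neq L$, then $\rho_2$ is itself cuspidal or Steinberg, contrary to (R3).

(2) Split the restriction according to $H=L^\perp$, which contains $L$ and has codimension $d$. Each $H$ is stable under $G_dU$, so each piece satisfies the hypotheses on $F$. After translation by an element of $G_{t-d}$, the space $H$ is spanned by the first $t-d$ coordinates. The piece is then supported on bordered matrices with invertible $M$. For fixed $M$ and $A_0$ the group $U$ is transitive on the free entries, so the piece depends only on $M$ and $A_0$. The type of $\phi$ follows from \eqref{eq:rect}.
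\end{proof}

\subsection{The Operators $\oX_h$ and $\oY_h$}

Let $\pi=\sigma\circ\chi_\alpha$, and let the first two columns of $\alpha$ have heights $a$ and $b$. For a Steinberg function $\phi$ of size $a\times b$ or $b\times a$ we define a map $F_{\pi^-}\to F_\pi$ by
\[
\phi\bullet f=p_\pi(\phi\odot f).
\]
By Lemmas \ref{lem:pieri}(3) and \ref{lem:border}(1), all projections but the outermost can be omitted in an iterated product of this kind. When $a=b=h$ we define
\begin{equation}\label{eq:XY}
\oY_hf=y_h\bullet f,\qquad\oX_hf=u_h\bullet Kf+y_h\bullet f.
\end{equation}

\begin{prop}\label{prop:K}
If the first two columns of $\alpha$ have height $h$, then $K\oY_h=\oY_hK$ and $K\oX_h=q^2\oX_hK$.
\end{prop}

\begin{proof}
Let $A$ be bordered, with blocks of coordinates $L,V_0,L'$, and let $L''=\{v\in L':A(L,v)=0\}$. Elimination using $M$ gives
\begin{equation}\label{eq:rank}
\rk A=2\rk M+\rk A|_{V_0\oplus L''}.
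\end{equation}
If $M$ is invertible then $L''=0$, which proves the first claim.

Suppose that $M$ has rank $h-1$, so that $L''$ is a line. Let $\kappa$ be the size of the radical of $A_0$, and let $\delta(A)$ be the number of lines $l$ in that radical with $A(l,L'')\ne0$. By \eqref{eq:rank} there are two cases. Either $\delta(A)=0$ and the radical of $A$ has size $q^2\kappa$, or $\delta(A)=\kappa/q$ and it has size $\kappa$. Therefore
\begin{equation}\label{eq:Kx}
K(x_h\odot f)=q^2x_h\odot Kf-q(q^2-1)\,\delta\cdot(x_h\odot f).
\end{equation}
For a line $l\subseteq V_0$ consider the function
\[
1[A(l,V_0)=0]\cdot\Big(1[A(l,L'')\ne0]\,(x_h\odot f)-(1-q^{-1})(y_h\odot f)\Big).
\]
Change basis in $V_0$ so that $l$ is its first coordinate, and let $v$ be the row of $A$ immediately below $M$. For $M$ of rank $h-1$, the condition $A(l,L'')\ne0$ says that $v$ is not in the row space of $M$. By \eqref{eq:z}, the function is therefore a translate of $z_{h+1}\odot f_l$ for some $f_l$. As $\alpha$ has only $h$ rows, it is killed by $p_\pi$, by Lemmas \ref{lem:pieri}(1) and \ref{lem:border}(1).

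The radical of $A_0$ contains $(\kappa-1)/(q-1)$ lines, so summing over $l$ gives
\[
p_\pi\big(\delta\cdot(x_h\odot f)\big)=q^{-1}y_h\bullet(K-1)f.
\]
Substituting in \eqref{eq:Kx} and subtracting $K(y_h\bullet f)=y_h\bullet Kf$, we get
\[
K(u_h\bullet f)=q^2u_h\bullet Kf+(q^2-1)\,y_h\bullet f.
\]
Hence $K\oX_hf=q^2u_h\bullet K^2f+q^2y_h\bullet Kf=q^2\oX_hKf$.
\end{proof}

\begin{prop}\label{prop:comm}
If the first four columns of $\alpha$ have height $h$, then $y_h\bullet(u_h\bullet f)=u_h\bullet(y_h\bullet f)$ and $\oX_h\oY_hf=\oY_h\oX_hf$ for all $f\in F_{\pi^{--}}$.
\end{prop}

\begin{proof}
We drop the index $h$. The only constituent of $\St_h\circ\St_h$ with at most $h$ rows is $\chi=\chi_{(2^h)}$, and it occurs once. Let $p$ be the projection onto type $\chi\otimes\chi$ in the functions on $2h\times2h$ matrices. By Lemmas \ref{lem:pieri}(1) and \ref{lem:border}(1), the first claim will follow from $p(x\diamond y)=p(y\diamond x)$.

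Both of these functions are supported on rank $2h-1$, where $\chi\otimes\chi$ occurs once by \eqref{eq:rect}. Both are fixed by pairs of lower triangular matrices and have type $\St_h^{\otimes4}$ under the block diagonal subgroup. By Frobenius reciprocity, such vectors form a line in $\chi\otimes\chi$. So there is a nontrivial relation
\[
c_1\,p(x\diamond y)+c_2\,p(y\diamond x)=0.
\]
By Lemma \ref{lem:st}, $\widehat x=\varepsilon q^{-h/2}(x+(q^h-1)y)$ and $\widehat y=\varepsilon q^{-h/2}(x-y)$. Transform the relation using Lemma \ref{lem:border}(3), and restrict to invertible matrices. This gives $(c_1+c_2)\,p(y\diamond y)=0$.

The function $y\diamond y$ is supported on a single coset of the block lower triangular subgroup of $G_{2h}$. Its left translates therefore span the whole induced representation $\St_h\circ\St_h$, which contains $\chi$. By \eqref{eq:rect} it follows that $p(y\diamond y)\ne0$, so $c_1=-c_2$ as required.

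The second claim follows from the first, \eqref{eq:XY} and $K\oY=\oY K$.
\end{proof}

\begin{prop}\label{prop:z}
Let the first two columns of $\alpha$ have heights $h$ and $h-1$. Then $K(z_h\bullet f)=q\,z_h\bullet Kf$, and there is $\zeta\in\mathbb{C}[G_t]$ such that $z'_h\bullet f=\zeta(z_h\bullet f)$ for all $f\in F_{\pi^-}$.
\end{prop}

\begin{proof}
The first claim is \eqref{eq:rank} with $L''=0$. The Fourier transform exchanges $z_h$ with $z'_h$ and $\pi$ with $\pi^\vee$. So for the second claim it is enough to find, for every such $\pi$, an element $\zeta$ with $z_h\bullet f=\zeta(z'_h\bullet f)$.

Let $F$ be obtained from $z'_h\odot f$ by moving the first coordinate of the last block to position $h$. Take $L$ and $U$ as in Lemma \ref{lem:iso} with $d=h$. Let $\theta\in\mathbb{C}[G_hU]$ be averaging over $U$ followed by projection onto $\St_h$. Let $\Omega$ be the set of $A$ with $A(L,L)=0$ whose first $h$ rows have rank $h-1$. Both $\Omega$ and the rank of the first $h$ rows are invariant under $G_hU$.

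On the support of $F$ the first $h-1$ rows are independent. By Lemma \ref{lem:iso}(1), the function $\theta(F-1_\Omega F)$ is therefore supported where the first $h$ rows are independent. By Lemmas \ref{lem:iso}(2), \ref{lem:border}(1) and \ref{lem:pieri}(2), it is killed by $p_\pi$.

If $A\in\Omega$ lies in the support of $F$, its $h$th row is a combination of the preceding ones, so $A$ is bordered with an $h\times(h-1)$ corner. It follows that $1_\Omega F=\phi\odot f$, where
\[
\phi\tbinom Mv=z'_h(0\;\;M)=s(M).
\]
The projection of $\phi$ onto $\St_h$ is a Steinberg function, so it equals $cz_h$ for some $c$. For invertible $M$ we have $z_h\binom Mv=(-q)^{1-h}s(M)$. So $\phi$ is not orthogonal to $z_h$, and $c\ne0$. Thus $\theta p_\pi F=c\,z_h\bullet f$, as required.
\end{proof}

\subsection{A Basis of Functions Supported on One Skew Rank}

Let $\pi=\sigma\circ\chi_\alpha$ be admissible, and choose a nonzero $f_0\in F_\sigma\subseteq F_{t_0}$. By Lemma \ref{lem:mult} we have $Kf_0=f_0$. Pair the columns of $\alpha$ as $(1,2),(3,4),\dots$ and read the pairs from right to left. For $h=1,\dots,r$ in turn, we meet one pair of heights $(h,h-1)$ if $\alpha_h$ is odd, and then $n_h$ pairs of heights $(h,h)$.

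\begin{defn}\label{def:v}
For $\bz\le\bi\le\bn$ define $v_{\bi}=v_{\bi}(f_0)\in F_\pi$ as follows. Start with $f_0$. For $h=1,\dots,r$ in turn, apply $z_h\bullet$ if $\alpha_h$ is odd, then $\oY_h$ exactly $i_h$ times, and then $\oX_h$ exactly $n_h-i_h$ times. Define $v'_{\bi}(f_0)$ in the same way, with $z'_h$ in place of $z_h$.
\end{defn}

Let $\mathscr H_\pi$ be the space of functions of type $\pi$ that are supported on skew rank $e$. We call these functions \textbf{\textit{harmonic}}.

\begin{thm}\label{thm:basis}
Let $\pi$ be admissible. Then $\mathscr H_\pi\cong\pi$, and there are injective $G_t$-maps $T_{\bi}:\mathscr H_\pi\to F_\pi$, independent of $f_0$, such that
\[
T_{\bi}v_{\bz}=v_{\bi},\qquad T_{\bi}v'_{\bz}=v'_{\bi},\qquad F_\pi=\bigoplus_{\bz\le\bi\le\bn}T_{\bi}\mathscr H_\pi.
\]
The functions in $T_{\bi}\mathscr H_\pi$ are supported on skew rank $e+|\bi|$.
\end{thm}

\begin{proof}
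By Propositions \ref{prop:K} and \ref{prop:z}, every function formed in Definition \ref{def:v} is multiplied by a power of $q$ under $K$, and $Kv_{\bi}=q^{o_r+2|\bn|-2|\bi|}v_{\bi}$. So $v_{\bi}$ is supported on skew rank $e+|\bi|$.

Let $E_{\bi}$ be formed in the same way as $v_{\bi}$, but with $z_h\odot$, $y_h\odot$ and $x_h\odot$ in place of $z_h\bullet$, $\oY_h$ and $\oX_h$. By \eqref{eq:XY} and Proposition \ref{prop:comm}, the functions $p_\pi E_{\bi}$ and the functions $v_{\bi}$ span the same space.

\emph{Step 1.} Let $\Sigma$ be the tensor product of $\sigma$ and the Steinberg representations given by the column heights of $\alpha$. All the $E_{\bi}$ are images of one vector of $\Sigma$ under maps $\Sigma\to F_t$. These maps are independent of $f_0$ and equivariant for the block lower triangular group. The representation induced from $\Sigma$ contains $\pi$ once, and its other constituents are of the form $\sigma\circ\chi_\beta$ with $\beta$ strictly below $\alpha$ in the dominance order. By Frobenius reciprocity there are a vector $\xi\in\pi$ and $G_t$-maps $\iota_{\bi}:\pi\to F_t$ with $v_{\bi}=\iota_{\bi}(\xi)$, where only $\xi$ depends on $f_0$.

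\emph{Step 2.} We show that the $p_\pi E_{\bi}$ are linearly independent. The coordinates consist of a central block of size $t_0$ and one block for each column of $\alpha$. Let $V_j$ be spanned by the central block and the first $j$ coordinates of every other block (all of them, if there are fewer). Then $\dim V_j/V_{j-1}=\alpha_j$. Let $Q$ be the group that preserves every $V_j$ and fixes $V_0$ pointwise, and let $\theta$ be averaging over $Q$. By (R1), $\sigma\circ\chi_\beta$ has a $Q$-fixed vector only if $\beta$ dominates $\alpha$. So $\theta E_{\bi}=\theta p_\pi E_{\bi}$, and it is enough to show that the $\theta E_{\bi}$ are independent.

Let $\varrho_{jk}(A)$ be the rank of $A$ on $V_j\times V_k$. The array $\varrho(A)$ and the central block of $A$ are $Q$-invariant. Write $M[j,k]$ for the submatrix of $M$ in rows at most $j$ and columns at most $k$. Suppose that $E_{\bi}(A)\neq0$, and let $M_1,M_2,\dots$ be the corners of the successive borders of $A$. The submatrix of $A$ on $V_j\times V_k$ is block antitriangular, so
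\begin{equation}\label{eq:corner}
\varrho_{jk}(A)\ge t_0+\sum_l\big(\rk M_l[j,k]+\rk M_l[k,j]\big),
\end{equation}
with equality when all the free entries are zero. The rank of each $M_l$ is prescribed by $\bi$. Among matrices of a given size and rank, all the corner ranks are minimised by the matrix with a block $J$ in the lower right corner and zeros elsewhere. Let $A_{\bi}$ have these minimal corners, zero free entries, and a central block $A_0$ with $f_0(A_0)\ne0$. Then $E_{\bi}(A_{\bi})\ne0$, and $E_{\bi}(A)\ne0$ implies $\varrho(A)\ge\varrho(A_{\bi})$.

If in addition $A$ is in the $Q$-orbit of $A_{\bi}$, then \eqref{eq:corner} forces every $M_l$ to have minimal corner ranks, so $E_{\bi}(A)=E_{\bi}(A_{\bi})$. Hence $(\theta E_{\bi})(A_{\bi})\ne0$, while $(\theta E_{\bi})(A_{\bj})=0$ unless $\varrho(A_{\bj})\ge\varrho(A_{\bi})$. The arrays $\varrho(A_{\bi})$ are distinct, because $\varrho_{1k}(A_{\bi})-2(i_1+\dots+i_k)$ does not depend on $\bi$. So the matrix of values $(\theta E_{\bi})(A_{\bj})$ is triangular in a suitable order, with nonzero diagonal. This proves independence.

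\emph{Step 3.} The $v_{\bi}$, and hence the $\iota_{\bi}$, are therefore independent. By Lemma \ref{lem:mult} the $\iota_{\bi}$ form a basis of $\operatorname{Hom}_{G_t}(\pi,F_t)$. So $F_\pi=\bigoplus\iota_{\bi}(\pi)$ and $\mathscr H_\pi=\iota_{\bz}(\pi)$, and we take $T_{\bi}=\iota_{\bi}\iota_{\bz}^{-1}$. Each operator in Definition \ref{def:v} is equivariant for the group acting on its argument. By Proposition \ref{prop:z} there is thus a single $\zeta\in\mathbb{C}[G_t]$ with $v'_{\bi}=\zeta v_{\bi}$ for all $\bi$, which gives $T_{\bi}v'_{\bz}=v'_{\bi}$.
\end{proof}

\begin{defn}
Let $\C\subseteq\mathscr{A}_{q,t}$ and let $\pi$ be admissible. Write $p_\pi1_{\C}=\sum_{\bi}T_{\bi}c_{\bi}$ with $c_{\bi}\in\mathscr H_\pi$. The \textbf{\textit{harmonic weight enumerator}} of $\C$ of type $\pi$ is
\[
W_{\C,\pi}=\sum_{\bz\le\bi\le\bn}c_{\bi}\,Y^{\bi}X^{\bn-\bi}.
\]
\end{defn}

\begin{note}
As for the usual enumerator, $W_{\C,\pi}=\sum_{A\in\C}W_{\{A\},\pi}$, and a codeword $A$ contributes only to the terms with $e+|\bi|=SR(A)$. Any linear form on $\mathscr H_\pi$ gives an enumerator with scalar coefficients. Since $1_{\C}=\sum_\pi p_\pi1_{\C}$, the harmonic weight enumerators together determine $\C$.
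\end{note}

\section{The MacWilliams Identity for Harmonic Weight Enumerators}\label{sec:main}

\subsection{Gauss Sums}

We first transform the central function $f_0$. For a cuspidal representation $\tau$ of $G_d$, let $\mathfrak g(\tau)$ be the scalar by which $q^{-d^2/2}\sum_{g\in G_d}\psi(Tr\,g)\,g^{-1}$ acts on $\tau$. Kondo \cite{Kon} expressed this scalar in terms of an ordinary Gauss sum over $\mathbb{F}_{q^d}$. The support of an even representation $\sigma$ has the form $\tau_1,\tau_1,\dots,\tau_l,\tau_l$, and we put $\mathfrak g_\sigma=\mathfrak g(\tau_1)\cdots\mathfrak g(\tau_l)$.

\begin{prop}\label{prop:gauss}
Let $\sigma$ be reduced and even, and let $f\in F_\sigma$. Then $\widehat f$ vanishes on singular matrices, and $\widehat f(B)=\mathfrak g_\sigma f(JB^{-1}J)$ for invertible $B$.
\end{prop}

\begin{proof}
We use induction on the order of the matrices, the case of order $0$ being trivial. By \eqref{eq:poisson}, the functions that satisfy the conclusion, with the given constant $\mathfrak g_\sigma$, form a subrepresentation $Z$. Since $F_\sigma$ is irreducible, it is enough to find one nonzero element of $F_\sigma\cap Z$.

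Let $\tau$ be a cuspidal representation of $G_d$ in the support of $\sigma$. By Frobenius reciprocity, $F_\sigma$ contains a nonzero $F$ that satisfies the hypotheses of Lemma \ref{lem:iso} with $\rho=\tau$. It is supported on invertible matrices. So $F=p_\sigma F$ is a sum of translates of functions $p_\sigma(\phi\odot f')$, where $\phi$ has type $\tau\otimes\tau$ and $f'$ has some type $\sigma'$. By Lemma \ref{lem:border}(1) we may assume that the support of $\sigma'$ is that of $\sigma$ with two copies of $\tau$ removed. Then $\sigma'$ is reduced and even, and $\mathfrak g_\sigma=\mathfrak g(\tau)\mathfrak g_{\sigma'}$.

Since $\tau$ is reduced, \eqref{eq:rect} shows that $\widehat\phi$ vanishes on singular matrices. For invertible $N$, the substitution $M=gJN^{-1}J$ gives $\widehat\phi(N)=\mathfrak g(\tau)\phi(JN^{-1}J)$. The involution $B\mapsto JB^{-1}J$ preserves the set of invertible bordered matrices, and acts by the same formula on the corner and on the central block. So Lemma \ref{lem:border}(2) and the induction hypothesis give $\phi\odot f'\in Z$. Hence $F\in Z$.
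\end{proof}

\subsection{The MacWilliams Identity}

For $f\in\mathscr H_\pi$ let $f^\sharp\in\mathscr H_{\pi^\vee}$ be the restriction of $\mathcal{F}f$ to the matrices of skew rank $e$. We apply $\sharp$ to a polynomial coefficient by coefficient.

\begin{thm}[The Harmonic MacWilliams Identity for the Skew Rank Metric]\label{thm:main}
Let $q$ be a prime power, let $\C\subseteq\mathscr{A}_{q,t}$ be an additive code, and let $\pi=\sigma\circ\chi_\alpha$ be an admissible representation of $G_t$, with parameters as in Definition \ref{def:par}. Then
\begin{equation}\label{eq:main}
W_{\C^\perp,\pi^\vee}=\frac1{|\C|}\,\overline{W}^{\,\sharp}_{\C,\pi}\big(X_h+(q^{m_h}-1)Y_h,\;X_h-Y_h\big)_{1\le h\le r}.
\end{equation}
More generally, with $P_{\bi\bj}$ as in \eqref{eq:P},
\begin{equation}\label{eq:FT}
\mathcal{F}(T_{\bi}f)=\sum_{\bj}P_{\bi\bj}\,T_{\bj}(f^\sharp)\qquad\text{for all }f\in\mathscr H_\pi.
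\end{equation}
The map $\sharp$ is a linear bijection. For $g\in G_t$ and $f_0\in F_\sigma$ it is given by
\begin{equation}\label{eq:sharp}
\big(g\,v_{\bz}(f_0)\big)^\sharp=\eta\,\mathfrak g_\sigma\;g^{-T}J\,v'_{\bz}(f_0^\dagger),
\end{equation}
where $f_0^\dagger(B)=f_0(JB^{-1}J)$ for invertible $B$, $f_0^\dagger(B)=0$ otherwise, and
\[
\eta=q^{t(t-1)/4}\prod_{h=1}^r\big(\varepsilon_hq^{-m_h/2}\big)^{n_h}\prod_{h:\ \alpha_h\text{ odd}}q^{-\frac12\left(t_0+\sum_{l<h}(\alpha_l-\alpha_h)\right)}.
\]
\end{thm}

\begin{proof}
We follow the construction of $v_{\bi}(f_0)$ one step at a time. At a given stage let $k$ be the number of steps $z_h\bullet$ taken so far plus twice the number of other steps. Let $f$ be the current function and $l$ the number of operators $\oY$ used so far. Then $Kf=q^{k-2l}f$.

Identify each monomial of the current multidegree with the function built from $\widehat{f_0}$ by the corresponding operators $\oX_h,\oY_h$, using $z'_h$ in place of $z_h$. By Proposition \ref{prop:comm}, when the next step has height $h$ the operators $\oX_h$ and $\oY_h$ become multiplication by $X_h$ and $Y_h$. The operator $K$ acts on a monomial of total $Y$-degree $j$ as $q^{k-2j}$.

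Suppose that $\widehat f$ corresponds to the value of a polynomial $a$ at $\lambda=0$. By \eqref{eq:XY} we have $u_h\bullet\widehat f=(\oX_h-\oY_h)K^{-1}\widehat f$. So Lemmas \ref{lem:st} and \ref{lem:border}(2) give, at $\lambda=0$,
\begin{align*}
\widehat{\oY_hf}&=\varepsilon_hq^{-h/2}\,u_h\bullet\widehat f
=\varepsilon_hq^{-h/2-k}\sum_jq^{2j}a_{(j)}(X_h-Y_h)
=\varepsilon_hq^{-h/2-k}\;a\ast\nu_h,\\
\widehat{\oX_hf}&=\varepsilon_hq^{-h/2}\big(q^{h+k-2l}\,y_h\bullet\widehat f+u_h\bullet\widehat f\,\big)\\
&=\varepsilon_hq^{-h/2-k}\sum_jq^{2j}a_{(j)}\big(X_h+(q^{h+2k-2l-2j}-1)Y_h\big)\\
&=\varepsilon_hq^{-h/2-k}\;a\ast\mu_h(h+2k-2l).
\end{align*}
The step $z_h\bullet$ is applied to a function on matrices of order $t'=t_0+\sum_{s<h}(\alpha_s-\alpha_h-1)$. By the same lemmas it multiplies $a$ by $q^{-(t'+h-1)/2}$.

During the $n_h$ steps $\oY_h$ and $\oX_h$, the number $k$ takes the values $k_h,k_h+2,\dots,k_h+2n_h-2$. The scalar factors therefore multiply to $(\varepsilon_hq^{-m_h/2})^{n_h}$. The first $i_h$ steps contribute $\nu_h^{[i_h]}$. The others contribute, in order,
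\[
\mu_h\big(h+2k_h+2i_h-2i_{<h}+4s\big),\qquad s=0,\dots,n_h-i_h-1.
\]
By Lemma \ref{lem:string} their product is $\mu_h(m_h-2i_{<h})^{[n_h-i_h]}$. The final polynomial is thus a multiple of $R_{\bi}$. Proposition \ref{prop:gauss} gives $\widehat{f_0}=\mathfrak g_\sigma f_0^\dagger$, so by \eqref{eq:P} and Theorem \ref{thm:basis},
\[
\mathcal{F}v_{\bi}(f_0)=\eta\,\mathfrak g_\sigma\sum_{\bj}P_{\bi\bj}\,Jv'_{\bj}(f_0^\dagger)
=\sum_{\bj}P_{\bi\bj}\,T_{\bj}\big(\eta\,\mathfrak g_\sigma Jv'_{\bz}(f_0^\dagger)\big).
\]
Take $\bi=\bz$ and restrict to skew rank $e$. Since $P_{\bz\bz}=1$, this gives \eqref{eq:sharp} for $g=1$, and hence \eqref{eq:FT} for $f=v_{\bz}$. Both formulae extend to the translates of $v_{\bz}$ by \eqref{eq:poisson}, and these translates span $\mathscr H_\pi$. As $\mathcal{F}$ is injective, \eqref{eq:FT} shows that $\sharp$ is injective, and so bijective.

Finally, by \eqref{eq:poisson} and \eqref{eq:FT},
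\[
|\C|\,p_{\pi^\vee}1_{\C^\perp}=\mathcal{F}\Big(\sum_{\bi}T_{\bi}c_{\bi}\Big)=\sum_{\bj}T_{\bj}\Big(\sum_{\bi}P_{\bi\bj}\,c_{\bi}^\sharp\Big).
\]
By \eqref{eq:P} this is \eqref{eq:main}.
\end{proof}

\begin{exmp}
Let $\pi$ be trivial. Then $\mathscr H_\pi$ is spanned by $1_{\{0\}}$ and $\sharp$ is the identity. Evaluating \eqref{eq:FT} at the zero matrix shows that the values of $T_i1_{\{0\}}$ sum to $1$, so this function is the uniform distribution on skew rank $i$. Hence $c_i$ is the number of codewords of skew rank $i$, and \eqref{eq:main} is the identity \eqref{eq:FBG} of \cite{FBG}.
\end{exmp}

\begin{exmp}
Let $t=6$ and $\pi=\chi_{(4,2)}$, as in Example \ref{ex:par}. Codewords of skew rank $1$ contribute to $X_1X_2$, those of skew rank $2$ to $X_1Y_2$ and $Y_1X_2$, and those of skew rank $3$ to $Y_1Y_2$. With the monomials in this order,
\[
(P_{\bi\bj})=\begin{pmatrix}
1&q^6-1&q^2(q-1)&q^2(q-1)(q^4-1)\\
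1&-1&q^2(q-1)&-q^2(q-1)\\
1&q^4-1&-q^2&-q^2(q^2-1)\\
1&-1&-q^2&q^2
\end{pmatrix}.
\]
The square of this matrix is $q^7I$, in agreement with Fourier inversion.
\end{exmp}

\section{Moments of the Harmonic Weight Distribution}\label{sec:mom}

\subsection{Binomial Moments}

For an admissible $\pi$ and $\bz\le\bp\le\bn$, define the \textbf{\textit{binomial moment}}
\[
D_{\bp}(\C,\pi)=\sum_{\bz\le\bi\le\bn-\bp}\ \prod_{h=1}^rq^{-2\varphi_hi_{<h}}\gb{n_h-i_h}{\varphi_h}\;c_{\bi}.
\]
The moments determine the $c_{\bi}$, because the system is triangular. For trivial $\pi$, the next result is the moment identity of \cite[Section 6.1]{FBG}.

\begin{prop}\label{prop:mom}
For every additive code $\C$, every admissible $\pi$ and $\bz\le\bp\le\bn$,
\[
D_{\bn-\bp}(\C^\perp,\pi^\vee)=\frac{q^{\sum_hm_h\varphi_h}}{|\C|}\,D_{\bp}(\C,\pi)^\sharp.
\]
\end{prop}

\begin{proof}
Form $w_{\bp}$ as in Definition \ref{def:v}, but with $\varphi_h$ steps $u_h\bullet$ and $n_h-\varphi_h$ steps $y_h\bullet$ in place of the operators $\oX_h,\oY_h$. In the construction of $v_{\bi}$, the successive operators $\oX_h$ act as $(y_h+q^{k_h-2i_{<h}+2s}u_h)\bullet$ for $0\le s<n_h-i_h$. Put $\omega(\bp)=\sum_h\varphi_h(\varphi_h-1+k_h)$. Proposition \ref{prop:comm} and the Gaussian binomial theorem give
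\[
v_{\bi}=\sum_{\bp}q^{\omega(\bp)}\prod_hq^{-2\varphi_hi_{<h}}\gb{n_h-i_h}{\varphi_h}\;w_{\bp},
\]
and the same holds with $z'_h$ in place of $z_h$. Let $S_{\bp}$ be the linear combination of the $T_{\bi}$ that sends $v_{\bz}$ to $w_{\bp}$. Then $F_\pi=\bigoplus S_{\bp}\mathscr H_\pi$ and
\[
p_\pi1_{\C}=\sum_{\bp}q^{\omega(\bp)}S_{\bp}D_{\bp}(\C,\pi).
\]
By Lemmas \ref{lem:st} and \ref{lem:border}(2) and by \eqref{eq:sharp}, we have $\mathcal{F}(S_{\bp}f)=c\,q^{\sum h\varphi_h}S_{\bn-\bp}(f^\sharp)$, with $c$ independent of $\bp$ and $f$. Now $S_{\bz}=T_{\bn}$, and the coefficient of $T_{\bz}$ in $S_{\bn}$ is $q^{-\omega(\bn)}$. Since $P_{\bn\bz}=1$, equation \eqref{eq:FT} gives $c=q^{\omega(\bn)}$. The result follows from \eqref{eq:poisson} and
\[
\omega(\bn)+\omega(\bp)-\omega(\bn-\bp)+\sum_hh\varphi_h=\sum_hm_h\varphi_h.\qedhere
\]
\end{proof}

\subsection{Minimum Distance and MSRD Codes}

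As for the usual weight distribution, the moments simplify when the minimum distances are large.

\begin{cor}
Let $\C$ and $\C^\perp$ be nonzero additive codes with minimum skew rank distances $d$ and $d'$, and let $\pi=\sigma\circ\chi_\alpha$ be admissible and nontrivial. Then $D_{\bp}(\C,\pi)=0$ unless
\[
d'-e\le|\bp|\le e+|\bn|-d.
\]
In particular $W_{\C,\pi}=0$ if $d+d'>t-\lceil\alpha_1/2\rceil$.
\end{cor}

\begin{proof}
Since $\pi$ is nontrivial, the zero codeword does not contribute. The moment $D_{\bp}(\C,\pi)$ involves only codewords of skew rank at most $e+|\bn|-|\bp|$, and $D_{\bn-\bp}(\C^\perp,\pi^\vee)$ only those of skew rank at most $e+|\bp|$. The first claim now follows from Proposition \ref{prop:mom}. For the second, $o_r+|\bn|$ is the number of pairs of columns of $\alpha$, so $2e+|\bn|=t-\lceil\alpha_1/2\rceil$.
\end{proof}

\begin{note}
A linear maximum skew rank distance (MSRD) code with $2\le d\le\lfloor t/2\rfloor$ has $d+d'=\lfloor t/2\rfloor+2$ \cite[Theorem 5]{DG}. So all of its harmonic weight enumerators of nontrivial type with $\alpha_1\ge t-2$ vanish.
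\end{note}

\end{document}
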